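# The Location of Consensus in Bounded Confidence Dynamics with Random Interactions and One Open-Minded Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bounded confidence (BC) dynamics with random interactions of Cheng, Chen, Mei and Bullo, a single open-minded agent forces consensus almost surely. This paper asks whose opinion prevails. We consider scalar opinions, independent links, one open-minded agent, and $n\to\infty$ closed-minded agents with a common confidence bound $r$. In three settings we prove that the larger of the two extreme camps is the one that gives way.

First, under Erdős–Rényi interactions with fixed edge probability $p$, an extreme camp holding a fixed share above one half is carried to within $O(r)$ of an isolated opinion at the opposite extreme. This holds even if that opinion belongs to one agent, and whatever lies in between. Second, for two camps of linear size, we locate the consensus to within $r$ for every size difference $k$. For fixed $k$ and $r\to0$, the smaller camp concedes the fraction $(1-p)^k/(1+(1-p)^k)$ of the disagreement. Third, suppose that the links of closed-minded agents fail with sufficiently small exponential probability, and that the smaller extreme camp is isolated and has linear size, as does the camp next to it. Then a lead of order $\log n$ makes the larger extreme camp concede all but $2r$.

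## 1 Introduction

In BC models, agents average only the opinions that are close to their own. The standard examples are the Hegselmann–Krause (HK) model (Hegselmann and Krause, 2002) and the pairwise model of Deffuant et al. (2000); see Bernardo et al. (2024) for a survey. With heterogeneous confidence bounds, the HK model need not converge (Etesami and Touri, 2026).

Cheng et al. (2024) showed that random interactions give convergence in finite time. They also proved that one agent whose confidence bound covers the opinion space brings everybody to consensus almost surely (a.s.). Their argument shows that consensus is reachable, but does not locate it.

If all agents are open-minded and the interactions are Erdős–Rényi, the expected consensus is the initial average (Preciado et al., 2010), so large groups carry more weight. Simulations of mixed populations suggest other behavior. Weisbuch et al. (2001) observed that a few open-minded agents can merge separated clusters, and Deffuant et al. (2002) found convergence to one extreme in a related model. The work closest to ours is Lorenz (2010), whose examples show large clusters drifting toward small closed-minded groups. We know of no theorem that locates the consensus forced by an open-minded agent under random interactions.

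This paper proves three such theorems. We call the open-minded agent the *mediator*. Between two distant camps, the mediator usually sits near the population mean, where neither camp listens to it. In the deterministic HK model this situation can last forever. With random interactions, an unrepresentative sample occasionally takes the mediator into the range of one camp, and that camp moves inward. The rate of these visits favors the larger camp by a factor exponential in the difference of the sizes, which outweighs its greater inertia. Even one additional member changes the outcome by an amount that does not vanish as $n\to\infty$.

Section 2 states the model and the results, Section 3 proves them, and Section 4 lists open questions.

## 2 The model and main results

### 2.1 Preliminaries and assumptions

The agents are $0,1,\dots,n$, with opinions $x_i(t)\in[0,2]$. Agent $0$ is the mediator. Its confidence bound is $r_0=2$, and we write $y_t=x_0(t)$. The other agents are *closed-minded*, with $r_i=r>0$.

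Agent $i$ *polls* agent $j\ne i$ in step $t$ if $(i,j)$ belongs to the random edge set $\mathcal E_t$. These events are independent over all $i,j,t$. They have probability $p\in(0,1)$ if $i=0$, and $p'\in(0,1)$ otherwise. Thus $p'=p$ gives directed Erdős–Rényi graphs. The update rule is
$$
\begin{aligned}
\mathcal N_i(t)&=\{j:(i,j)\in\mathcal E_t,\ |x_i(t)-x_j(t)|\le r_i\},\\
x_i(t+1)&=\frac{x_i(t)+\sum_{j\in\mathcal N_i(t)}x_j(t)}{1+|\mathcal N_i(t)|}.
\end{aligned}\tag{1}
$$

Cheng et al. (2024) proved that (1) reaches consensus in finite time a.s. if the edge sets are independent, each possible edge set has probability bounded below, and some confidence bound is at least $2$. These conditions hold here. We denote the consensus value by $x^*$, and use their result only for its existence.

Throughout, the initial state satisfies the following assumption.

**(H)** For a fixed $D\in(2r,2]$, a camp $A$ of $a\ge1$ closed-minded agents holds opinion $0$, and a camp $B$ of $b\ge a$ closed-minded agents holds opinion $D$. All other closed-minded opinions lie in $(r,D)$, and $r<y_0<D-r$.

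Put $k=b-a$, $q=1-p$ and $\Lambda(v)=\log(q+pe^v)$. The parameters $p,r,D$, and the positive numbers $\gamma,\varepsilon$ below, are fixed as $n\to\infty$.

### 2.2 Location of the consensus

**Theorem 1 (An extreme majority gives way).** *Assume (H), let $p'$ be fixed, and let $b\ge(\frac12+\gamma)n$. There is a constant $L$, depending only on $p$ and $\gamma$, such that*
$$\mathbb P(x^*\le Lr)\to1$$
*uniformly over these initial states.*

Here $A$ may be a single agent. The next result describes the transition from equal to unequal camps. For $u>2r$, let $\theta_u>0$ minimize $\Lambda(\theta r)+\Lambda(-\theta(u-r))$, and define
$$
\kappa(u)=\frac{q+pe^{\theta_ur}}{q+pe^{-\theta_u(u-r)}}>1,
\qquad
\Xi_k=\int_{2r}^{D}\frac{du}{1+\kappa(u)^k}.
$$

**Theorem 2 (Two camps with an arbitrary margin).** *Assume (H), let $p'$ be fixed, and let $a+b=n$ and $a\ge\gamma n$. Then, uniformly in $k$,*
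$$\mathbb P\big(\Xi_k-\varepsilon\le x^*\le\Xi_k+2r+\varepsilon\big)\to1.$$
*In particular, $\mathbb P(x^*\le2r+\varepsilon)\to1$ whenever $k\to\infty$, however slowly.*

When the closed-minded agents have very reliable links, the comparison of the two extremes decides the outcome even if most agents lie between them.

**Theorem 3 (The smaller extreme prevails).** *Assume (H) and $1-p'\le q^{2n}$. Suppose that $a\ge\gamma n$ and that the smallest nonzero closed-minded opinion is initially held by at least $\gamma n$ closed-minded agents. Then*
$$\mathbb P(x^*>2r+\varepsilon)\le Cn^3e^{-ck},$$
*where $c,C>0$ depend only on $p,r,D,\gamma,\varepsilon$.*

These theorems have two consequences.

**Corollary 4 (The cost of additional members).** *In Theorem 2, fix $k$, let $n\to\infty$, and then let $r\to0$. Then $x^*/D\to q^k/(1+q^k)$ in probability.*

For $p=1/2$, a camp that is larger by one member therefore concedes two thirds of the disagreement.

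**Corollary 5 (Extreme consensus from a random initial state).** *Let $4r<D\le2$, $y_0=D/2$ and $1-p'\le q^{2n}$. Draw the closed-minded opinions independently from a fixed, finitely supported law on $\{0\}\cup(r,D-r)\cup\{D\}$ that gives $0$ and $D$ the same positive mass. For small $\varepsilon$, each of the events $\{x^*\le2r+\varepsilon\}$ and $\{x^*\ge D-2r-\varepsilon\}$ has probability tending to $1/2$.*

## 3 Proof of main results

The main tools are the exponential tilting of Bahadur and Ranga Rao (1960) and a Lyapunov function. The proof has the following parts.

- Lemmas 6–8 estimate how often the mediator enters the range of each extreme camp.
- Lemmas 9 and 10 show that the camps stay together while they move. The process runs for exponentially long, but only polynomially many steps can spread a camp out.
- Theorems 1 and 2 follow by counting visits. Theorem 3 also needs a drift inequality, proved in Appendix A.

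Below, $n$ is large, and $c,C>0$ are constants that may change from line to line. The history up to time $t$ is $\mathcal F_t$. Let $\alpha_t$ and $\beta_t$ be the smallest and largest of all $n+1$ opinions. The intervals $[\alpha_t,\beta_t]$ are nested and contain $x^*$.

Let $f_t(z)$ be the mean of all opinions within distance $r$ of $z$ at time $t$. As in the HK model, $f_t$ is nondecreasing, because moving the window to the right removes low opinions and adds high ones.

### 3.1 The next opinion of the mediator

Fix closed-minded opinions $x\in[0,2]^n$ with mean $\mu$, and a mediator opinion $y\in[0,2]$. The mediator moves to
$$y'=\frac{y+\sum_i\xi_ix_i}{1+\sum_i\xi_i},$$
where the $\xi_i$ are independent Bernoulli$(p)$ variables. Given $\sum_i\xi_i$, the polled agents form a uniform sample. Since $\mathbb E(1+\sum_i\xi_i)^{-1}\le C/n$,
$$|\mathbb E(y'-\mu)|\le C/n,\qquad \mathbb E(y'-\mu)^2\le C/n.\tag{2}$$
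Define
$$J_x(s)=-\min_{\theta\in\mathbb R}\sum_i\Lambda\big(\theta(s-x_i)\big).$$

**Lemma 6 (Tail estimates).** *Fix $\eta>0$. Suppose that at least $\gamma n$ of the $x_i$ are at most $s-\eta$, and at least $\gamma n$ are at least $s+\eta$.*

1. *The minimizer $\theta$ has the sign of $\mu-s$, and $p|\mu-s|\le|\theta|\le C$. Also $0\le J_x(s)\le n\log(1/q)$ and $J_x(\mu)=0$.*
2. *We have $|\partial_{x_i}J_x(s)|\le C$. The derivative $\partial_sJ_x(s)$ has the sign of $s-\mu$, and its absolute value lies between $cn|s-\mu|$ and $Cn$.*
3. *If $s\le\mu$, then $\mathbb P(y'\le s)\le Ce^{-J_x(s)}$. If $s\le\mu-\eta$, this improves to $Cn^{-1/2}e^{-J_x(s)}$. The symmetric statements hold for upper tails.*
4. *Each of $[s-\eta,s]$ and $[s,s+\eta]$ contains $y'$ with probability at least $cn^{-1/2}e^{-J_x(s)}$.*

**Proof.** Let $F(\theta)$ be the sum being minimized. From $\Lambda(v)\ge\max\{\log q,\,v+\log p\}$ we get $F\ge n\log q$ and $F(\theta)\ge n\log(pq)+\gamma\eta n|\theta|$. Moreover $F(0)=0$, $F'(0)=pn(s-\mu)$ and $0<F''\le n$. This proves part 1. Part 2 follows from
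$$\partial_{x_i}J_x(s)=\theta\Lambda'(\theta(s-x_i)),\qquad \partial_sJ_x(s)=-\sum_i\partial_{x_i}J_x(s).$$

Put $S=\sum_i\xi_i(s-x_i)$ and $d\mathbb Q=e^{\theta S+J_x(s)}d\mathbb P$. Then, for every event $E$,
$$\mathbb P(E)=e^{-J_x(s)}\,\mathbb E_{\mathbb Q}[e^{-\theta S};E],\qquad y'-s=\frac{y-s-S}{1+\sum_i\xi_i}.$$
Under $\mathbb Q$ the $\xi_i$ are independent, with means bounded away from $0$ and $1$. The sum $S$ is centered and has variance of order $n$. By the Berry–Esseen theorem, $S$ lies in any given unit interval with $\mathbb Q$-probability at most $Cn^{-1/2}$. Since $y'\le s$ implies $S\ge-2$, part 3 follows; for the improvement, sum a geometric series.

The same theorem gives a constant $C_1$ with $\mathbb Q(2\le\pm S\le C_1)\ge n^{-1/2}$ for both signs. Also $\sum_i\xi_i\ge cn$ outside an event of exponentially small $\mathbb Q$-probability. This proves part 4. $\square$

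For $2r+\varepsilon\le u\le2$ and $\gamma n\le a\le n/2$, let $x^\circ$ consist of $a$ opinions at $0$, $a$ opinions at $u$, and $n-2a$ opinions at $u/2$. By symmetry we may define
$$J^\circ(u)=J_{x^\circ}(r)=J_{x^\circ}(u-r).$$
By Lemma 6, $J^\circ$ is $Cn$-Lipschitz.

**Lemma 7 (Comparison of the two ends).** *Fix a constant $K$, and let $x\in[0,u]^n$. Suppose that $a$ opinions are within $K/n$ of $0$, that $a$ others are within $K/n$ of $u$, and that the remaining ones exceed $r$. Let $X_+$ and $X_-$ be the sums of the positive and negative parts of $x_i-u/2$ over the remaining opinions. Put*
$$h=\mathbb P(u-r\le y'\le u-\gamma r).$$
*Then*
$$\mathbb P(y'\le r+K/n)\le Cn^{-1/2}e^{-J^\circ(u)-cX_++CX_-},\tag{3}$$
$$h\ge cn^{-1/2}\max\{e^{-J^\circ(u)-CX_-},\,q^n\},\tag{4}$$
$$\mathbb P(y'\ge u-r-K/n)\le Cn^{1/2}h,\qquad \mathbb P(y'\ge u-\gamma r/2)\le e^{-cn}h.\tag{5}$$

**Proof.** Up to errors $O(1/n)$,
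$$r+\gamma\varepsilon\le\mu\le u-2\gamma r.\tag{6}$$
Displacing $s$ and all opinions by $O(1/n)$ changes $J_x(s)$ by $O(1)$.

The minimizer $\theta^\circ$ for $J_{x^\circ}(r)$ lies in $[c,C]$. Hence $-\Lambda(\theta^\circ(r-x_i))$ increases in $x_i$ with slope in $[c,C]$. Using $\theta^\circ$ as a trial value gives
$$J_x(r)\ge J^\circ(u)+cX_+-CX_--C.$$
Together with (6) and Lemma 6, this proves (3).

Let $s=\max\{\mu,u-r\}$. Lemma 6 gives $h\ge cn^{-1/2}e^{-J_x(s)}\ge cn^{-1/2}q^n$. If $s=\mu$, then $J_x(s)=0$. Otherwise the minimizer for $J_x(s)$ lies in $[-C,0]$, and using it as a trial value for $x^\circ$ gives $J_x(s)\le J^\circ(u)+CX_-+C$. This proves (4).

Finally, (5) follows by comparing the upper tail bounds of Lemma 6 with $h\ge cn^{-1/2}e^{-J_x(s)}$. For the second bound we use $J_x(u-\gamma r/2)-J_x(s)\ge cn$. $\square$

**Lemma 8 (Exact ratio of the two tails).** *Fix $k$, and let $u_n\to u>2r$, where $r/u$ is irrational. Suppose that $n=2a+k$, that $a$ opinions are within $n^{-2}$ of $0$, and that the others are within $n^{-2}$ of $u_n$. There are numbers $H_n>0$ such that, uniformly in these opinions, in $y$, and in $|s|\le n^{-2}$,*
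$$
\begin{aligned}
\mathbb P(y'\le r+s)&\sim H_n\,e^{-\theta_u(y-u/2)},\\
\mathbb P(y'\ge u_n-r+s)&\sim H_n\,\kappa(u)^k\,e^{\theta_u(y-u/2)}.
\end{aligned}
$$

**Proof.** Let $S$ be a sum of $a$ independent copies of $r\xi-(u_n-r)\xi'$, with $\xi,\xi'$ independent Bernoulli$(p)$ variables. We first show that, for some $G_n>0$,
$$\mathbb P(S\ge v)\sim G_ne^{-\theta_uv}\quad\text{uniformly for bounded }v.\tag{7}$$

Tilt by $\theta_{u_n}$, and call the new measure $\mathbb Q$. The summands become centered and remain bounded. Their laws converge to a law with variance $\sigma^2>0$, which is nonlattice because $r/u$ is irrational. On each compact set not containing $0$, their characteristic functions therefore have modulus at most $1-c$ for large $n$. Near $0$ their second-order expansions are uniform in $n$.

Fourier inversion, as in the local limit theorem of Stone (1965), now gives $\sqrt{2\pi\sigma^2a}\,\mathbb Q(S\in I)\to|I|$ for bounded intervals $I$. The Berry–Esseen bound on unit intervals controls the tail, so
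$$\sqrt{2\pi\sigma^2a}\;\mathbb E_{\mathbb Q}[e^{-\theta_{u_n}S};S\ge v]\to e^{-\theta_uv}/\theta_u.$$
By monotonicity the convergence is locally uniform in $v$. Undoing the tilt proves (7).

Let $W$ be an independent Binomial$(k,p)$ variable. Up to errors $O(1/n)$ in the thresholds, the two probabilities in the lemma are
$$\mathbb P\big(S\ge y-r+(u_n-r)W\big)\quad\text{and}\quad\mathbb P\big(S\ge u_n-y-r-rW\big).$$
Apply (7) and average over $W$. $\square$

### 3.2 Cohesion of the camps

Let $d_t=\beta_t-\min_{i\in B}x_i(t)$.

**Lemma 9 (A majority stays together).** *In the setting of Theorem 1, if $d_t\le r$, then $\mathbb P(d_{t+1}>r\mid\mathcal F_t)\le e^{-cn^{1/4}}$.*

**Proof.** By Hoeffding's inequality, outside an event of the stated probability, every agent with at least $n^{3/4}$ opinions in range moves to within $n^{-1/4}$ of their mean. Let $\bar x$ be the mean opinion of $B$, and put $w=(n+1-b)/(n+1)\le(1-\gamma)/2$.

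Every member of $B$ has all of $B$ in range, and everything in its range is at least $\beta_t-d_t-r$. Its new opinion is therefore at least
$$\bar x-w(\bar x-\beta_t+d_t+r)-o(1).$$

For any agent, including the mediator, the mean of the opinions in range is at most $f_t(\beta_t)\le\bar x+w(\beta_t-\bar x)$. An agent with fewer than $n^{3/4}$ opinions in range has all but $n^{3/4}$ members of $B$ above its range, so it moves to at most $\bar x+o(1)$. Consequently $d_{t+1}\le w(d_t+r)+o(1)<r$. $\square$

Now consider the setting of Theorem 2, with $\varepsilon$ small. A time $t$ is a *visit* to a camp if $y_t$ is in range of one of its members. Step $t$ is *active* if there is a visit in $(t-n,t]$. It is *typical* if, for each camp and all agents $i\ne j$, the following numbers of camp members are within $n^{2/3}$ of their expectations given $\mathcal F_t$:

- those polled by $i$, and those polled by both $i$ and $j$;
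- those who poll the mediator;
- those who polled the mediator in step $t-1$ and are now polled by $i$.

By Hoeffding's inequality, a step is atypical with conditional probability at most $e^{-cn^{1/3}}$. Let $T$ be the first time at which $\beta_t-\alpha_t<2r+\varepsilon$ or an atypical active step has been completed.

**Lemma 10 (Motion of two camps).** *Before $T$, camp $A$ lies within $C/n$ of $\alpha_t$, and camp $B$ lies within $C/n$ of $\beta_t$. The expected numbers of visits to $A$ and $B$ before $T$ are at most $Cne^{-ck}$ and $Cn^{3/2}$, respectively. The time $T$ is a.s. finite, and with probability $1-o(1)$ all active steps before it are typical.*

**Proof.** We prove the first claim by induction on $t$. It implies that members of one camp are in range of each other and out of range of the other camp. An inactive step therefore keeps each camp in its convex hull.

In a typical step, each camp member gives the mediator weight at most $C/n$. The weight vectors of two members of a camp overlap in mass at least $c$. Hence the diameter of a camp satisfies
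$$\operatorname{diam}(t+1)\le(1-c)\operatorname{diam}(t)+\frac Cn\mathbf 1\{t\text{ is a visit to it}\}.\tag{8}$$
So the diameters stay $O(1/n)$. If $\alpha_t$ is attained in $A$, then $A$ is still within $O(1/n)$ of $\alpha_t$ one step later. Otherwise the mediator is below $A$, and the maximum of $A$ cannot increase. This proves the first claim for $A$, and $B$ is symmetric.

Let $E_t=\{\beta_t-r\le y_{t+1}\le\beta_t-\gamma r\}$ and $h_t=\mathbb P(E_t\mid\mathcal F_t)$. Suppose that $E_t$ occurs and $t+3<T$. In step $t+1$, a positive fraction of $B$ polls the mediator and moves below $\beta_t-c/n$. In step $t+2$, the mediator and every member of $B$ give these agents total weight at least $c$. Thus $\beta_{t+3}\le\beta_t-c/n$.

It follows that $E_t$ occurs at most $Cn$ times before $T$, so $\mathbb E\sum_{t<T}h_t\le Cn$. Apply Lemma 7 with origin $\alpha_t$, where $X_+\ge ck$ and $X_-=0$. This gives both bounds on visits, and (4) gives $\mathbb ET<\infty$. The expected number of active steps is then polynomial in $n$. Whether step $t$ is active is determined by $\mathcal F_t$, so a union bound proves the last claim. $\square$

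### 3.3 Final proofs

**Proof of Theorem 1.** We have $\mathbb P(\mathrm{Bin}(b,p)\le m)\le\binom bmq^{b-m}$. We can therefore choose $\delta=\delta(p,\gamma)>0$ such that the mediator polls fewer than $\delta(n+1)$ members of $B$ with probability at most $q^{b-\gamma n}$.

Put $L=1+1/\delta$. Let $T$ now be the first time at which $\beta_t\le Lr$, $d_t>r$, or $y_t\le r$. Before $T$, camp $A$ stays at $0$, because all other opinions stay above $r$.

Call a step $t<T$ *busy* if an opinion below $\beta_t-n^{-2}$ is in range of some member of $B$, possibly as that member's own opinion. After a busy step, with conditional probability at least $c$, either $T\le t+2$ or the following three events occur.

1. At time $t+1$, that member is below $\beta_t-n^{-2}(n+1)^{-1}$.
2. At time $t+2$, at least $p'b/2$ members of $B$ have polled it and are below $\beta_t-n^{-2}(n+1)^{-2}$.
3. In step $t+2$, every agent polls one of those members.

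In the latter case $\beta_{t+3}\le\beta_t-n^{-6}$. This is clear for agents that have all of $B$ in range at time $t+2$. Any other agent is below $\beta_t-r$ and keeps weight at least $1/(n+1)$ on itself. Hence the expected number of busy steps is at most $Cn^6$.

In a step that is not busy, $B$ stays in $[\beta_t-n^{-2},\beta_t]$. With probability at least $cq^{n-b}$, the mediator polls one member of $A$, at least $pb/2$ members of $B$, and nobody else. Then $c/n\le\beta_t-y_{t+1}\le C/n$, so the next step is busy or $T=t+1$. Therefore
$$\mathbb ET\le Cn^6q^{-(n-b)}.$$

Only a busy step can produce $d_{t+1}>r$. By Lemma 9, $\mathbb P(d_T>r)=o(1)$.

Before $T$, all opinions of $B$ exceed $r/\delta$. Thus $y_{t+1}\le r$ requires that fewer than $\delta(n+1)$ members of $B$ be polled, and
$$\mathbb P(y_T\le r)\le q^{b-\gamma n}\,\mathbb ET\le Cn^6q^{\gamma n}.$$
So with probability $1-o(1)$ we have $x^*\le\beta_T\le Lr$. $\square$

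**Proof of Theorem 2.** By passing to subsequences, we may assume that either $k\to\infty$ or $k$ is fixed.

Suppose that $k\to\infty$, so that $\Xi_k\to0$. The maximum of $A$ increases only at visits to $A$, and by at most $C/n$ in a typical step. Lemma 10 therefore gives $\alpha_T\to0$ in probability. It also gives $x^*\le\alpha_T+2r+\varepsilon$ with probability $1-o(1)$. Since $\varepsilon$ is arbitrary, this case is proved.

Now let $k$ be fixed. Put $t_0=0$, and let $t_{j+1}$ be $n$ steps after the first visit following $t_j$. Call $[t_j,t_{j+1}]$ a *cycle*, with *gap* $u_j=\beta_{t_j}-\alpha_{t_j}$. A cycle *fails* if it contains a second visit or an atypical active step. We stop at the first failure or when $u_j<2r+2\varepsilon$.

The mean opinion is at distance at least $\varepsilon/3$ from the ranges of both camps. By Lemma 6, a visit has conditional probability at most $e^{-cn}$ at each time. Together with Lemma 10, this shows that no cycle fails, with probability $1-o(1)$. A successful cycle changes $\alpha_t$ and $\beta_t$ by $O(1/n)$. By (8), it leaves both camps with diameter at most $n^{-2}$.

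Fix $\eta>0$. Choose a compact set $\mathcal K\subset[2r+2\varepsilon,D]$ on which $r/u$ is irrational, and whose complement in this interval has measure less than $\eta$. A cycle is *good* if its gap is within $n^{-1/2}$ of $\mathcal K$. Every sequence of such gaps has a subsequence converging in $\mathcal K$, so Lemma 8 applies uniformly to good cycles.

Consider a good cycle with gap $u$ and first visit $\nu$, and condition on $\mathcal F_{t_j}$. Until $\nu$, each camp stays in its convex hull at time $t_j$. By (2),
$$\mathbb E\sum_{t_j\le t<\nu}|y_t-u/2|\le2+Cn^{-1/2}\,\mathbb E(\nu-t_j),$$
and $\mathbb E(\nu-t_j)\to\infty$. Now sum the two estimates of Lemma 8 over $t_j\le t<\nu$. The probabilities that the visit is to $A$ and to $B$ are asymptotic to $H_n\mathbb E(\nu-t_j)$ and $\kappa(u)^kH_n\mathbb E(\nu-t_j)$. They add up to one, so the first is $\varphi(u)+o(1)$, where
$$\varphi(u)=\frac1{1+\kappa(u)^k}.$$

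With probability $1-o(1)$, the mediator at time $\nu$ is in range of the whole visited camp, by Lemma 8. With probability $1-o(1)$ its distance from that camp is $r-O(n^{-1/2})$, by Lemma 6. In the typical step $\nu$, a fraction $p'+o(1)$ of the camp then moves inward by $(r+o(1))/(p'a)$, and the rest moves by at most $n^{-2}$. After the next typical step, every member has moved inward by $(r+o(1))/a$.

Define
$$M_j=\alpha_{t_j}+\int_{2r}^{u_j}\varphi(u)\,du,$$
setting the increment to zero in a failed cycle. Then $M_0=\Xi_k$, and all increments are $O(1/n)$. In a good cycle, the conditional mean of the increment is
$$\frac ra\Big[\varphi(u)\big(1-\varphi(u)\big)-\big(1-\varphi(u)\big)\varphi(u)\Big]+o(1/n)=o(1/n).$$

A good cycle reduces the gap by at least $c/n$ with probability at least $1/2$, so the expected number of good cycles is $O(n)$. Their total drift is therefore $o(1)$, and their martingale part has variance $O(1/n)$.

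The other cycles sweep out nonoverlapping intervals of gaps that avoid $\mathcal K$. Together they change $M_j$ by at most $2\eta+o(1)$. At the stopping time we thus have, with probability $1-o(1)$,
$$|\alpha_{t_j}-\Xi_k|\le2\varepsilon+3\eta,\qquad \alpha_{t_j}\le x^*\le\alpha_{t_j}+2r+2\varepsilon.$$
Since $\varepsilon$ and $\eta$ are arbitrary, the theorem follows. $\square$

**Proof of Theorem 3.** We may assume that $D\ge2r+\varepsilon$. First take $p'=1$. Then $x_i(t+1)=f_t(x_i(t))$ for $i\ge1$. These opinions are $\mathcal F_t$-measurable, their order is preserved, and equal opinions stay equal.

Let $D_t$ be the opinion of $B$. Let $\ell_t$ be the opinion of the camp that starts at the smallest nonzero closed-minded opinion. Let $T$ be the first time at which $y_t\le r$, $y_t>D_t$, or $D_t<2r+\varepsilon$. Up to time $T$, camp $A$ stays at $0$, we have $\ell_t>r$, and $D_t$ is nonincreasing. For $t<T$ put
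$$\pi_t=\mathbb P(y_{t+1}\le r\mid\mathcal F_t),\qquad h_t=\mathbb P(D_t-r\le y_{t+1}\le D_t-\gamma r\mid\mathcal F_t).$$

Call $t$ a *jump* if $D_{t+1}\le D_t-\gamma r/2$. There are at most $C$ jumps. If $t$ is not a jump and the event defining $h_t$ occurs, then $D_{t+2}\le D_{t+1}-c/n$. Using also (4), we obtain
$$\mathbb E\sum_{t<T}h_t\le Cn,\qquad \mathbb ET\le Cn^{3/2}q^{-n}.\tag{9}$$

If $t$ is not a jump, (5) gives $\mathbb P(y_{t+1}>D_{t+1}\mid\mathcal F_t)\le e^{-cn}h_t$. For any $t<T$, the value $D_{t+1}$ is, up to $O(1/n)$, the mean of an upper portion of the closed-minded opinions outside $A$. So it exceeds the current closed-minded mean $\mu$ by at least $\gamma r/2$. By Lemma 6, the same conditional probability is at most $e^{-cn}$ at a jump. Hence
$$\mathbb P(y_T>D_T)\le Cne^{-cn}.\tag{10}$$

To bound $\mathbb P(y_T\le r)$, we use a Lyapunov function that penalizes $\ell_t$ for lying below $D_t/2$. Let $N_t\ge\gamma n$ be the number of closed-minded opinions within $r$ of $\ell_t$. Define
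$$\omega_t=\frac n{1+N_t},\qquad \psi_t=(y_t-\ell_t)\mathbf 1\{|y_t-\ell_t|\le r\},\qquad m_t=n\ell_t+\omega_t\psi_t.$$
Then $1/2\le\omega_t\le1/\gamma$. All these $N_t$ opinions are at least $\ell_t$, so $n\ell_{t+1}\ge m_t$.

Let $g(v)=e^v$ for $v\le0$ and $g(v)=1+v$ for $v\ge0$. With $\bar D_t=\max\{D_t,2r+\varepsilon\}$ and a constant $\lambda$, put
$$
\begin{aligned}
Z_t&=n\bar D_t/2-m_t,\qquad U_t=\lambda Z_t-J^\circ(\bar D_t),\\
e_t&=g(U_t)-\mathbb E\big[g\big(U_t-\lambda(m_{t+1}-m_t)\big)\,\big|\,\mathcal F_t\big].
\end{aligned}
$$
Thus $e_t$ is the expected decrease of $g(U_t)$ when the change of $D_t$ is ignored. The function $g$ is $1$-Lipschitz, $J^\circ$ is $Cn$-Lipschitz, and $D_t$ is monotone. The ignored changes therefore add up to at most $Cn$. Since $0\le g(U_t)\le Cn$, telescoping gives
$$\mathbb E\sum_{t<T}e_t\le Cn.\tag{11}$$

Appendix A shows that, for suitable constants $\lambda$ and $C_2$ and all $t<T$,
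$$\pi_t\le Cne^{-ck}\big(e_t+C_2n^{1/2}h_t\big).\tag{12}$$
Summing (12) and using (9) and (11) gives $\mathbb P(y_T\le r)\le Cn^3e^{-ck}$. Outside this event and the event in (10), all opinions at time $T$ are below $2r+\varepsilon$.

For $p'<1$, couple the two processes by using the same polls for the mediator. They agree until one of the $n^2$ other links is missing. By (9), this happens before $T$ with probability at most $n^2q^{2n}\,\mathbb ET\le e^{-cn}$. Since $k\le n$, the theorem follows. $\square$

**Proof of Corollary 4.** The minimizer $\theta_u$ satisfies
$$r\Lambda'(\theta_ur)=(u-r)\Lambda'(-\theta_u(u-r)),$$
and the left side lies between $pr$ and $r$. For fixed $u$ and $r\to0$, it follows that $e^{-\theta_u(u-r)}$ is of order $r$. Hence $\theta_ur\to0$ and $\kappa(u)\to1/q$. By dominated convergence, $\Xi_k\to Dq^k/(1+q^k)$. $\square$

**Proof of Corollary 5.** With probability tending to one, every opinion in the support is held by at least $\gamma n$ agents, for some fixed $\gamma>0$. By the central limit theorem, the sizes of the extreme camps also differ by at least $n^{1/3}$ with probability tending to one. Each camp is equally likely to be the smaller. Apply Theorem 3 or its mirror image. $\square$

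## 4 Conclusions

In the settings studied here, size is a disadvantage for an extreme camp. A mediator that samples all agents equally visits the larger camp more often, and so moves it further. For two camps, a difference of one member already has a visible effect on the consensus.

We have not proved Theorem 3 for fixed $p'$. In that case, agents can break away from intermediate camps during the exponentially long waiting times, and our Lyapunov function does not control them. Other open questions are whether the size assumption on the camp next to $A$ can be dropped, what happens with many mediators, and which camp prevails when opinions are multidimensional.

## Appendix A. The proof of inequality (12)

Fix $t<T$ and condition on $\mathcal F_t$. Write $Z=Z_t$, $Z_+=\max\{Z,0\}$, $U=U_t$ and $J^\circ=J^\circ(D_t)$. Let $\mu$ be the current closed-minded mean.

We have $|Z-n(D_t/2-\ell_t)|\le r/\gamma$. In Lemma 7, therefore,
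$$X_-\le Z_++C,\qquad X_+\ge\max\{kr,\ n(\mu-D_t/2)\}.$$
By (3) and (4), there are $c_0,C_0>0$, independent of $\lambda$, such that
$$\pi_t\le Ce^{-J^\circ-c_0X_++C_0Z_+},\qquad e^{-J^\circ}\le Cn^{1/2}e^{C_0Z_+}h_t.\tag{13}$$
Since $J^\circ\le n\log(1/q)$, we can fix $\lambda\ge\max\{1,C_0\}$ so large that
$$U<0\quad\Longrightarrow\quad Z\le nr/4\ \text{ and }\ 2C_0Z\le c_0nr/8.\tag{14}$$

Write
$$m_{t+1}-m_t=\zeta+\omega_{t+1}\psi_{t+1},\qquad \zeta=n\ell_{t+1}-m_t\ge0.$$
Both $\zeta$ and $\omega_{t+1}$ are $\mathcal F_t$-measurable, and $|\omega_{t+1}\psi_{t+1}|\le r/\gamma$. We will use that $g'(v)=\min\{1,e^v\}$, so that $\log g'$ is $1$-Lipschitz. A large constant $z_0$ is chosen in Case III, and $C_2$ is chosen after it.

**Case I: $Z\le z_0$.** Since $g(v)\le e^v$, (13) gives
$$-e_t\le e^{U+\lambda r/\gamma}\le Cn^{1/2}h_t.$$
Choose $C_2$ so that $e_t+C_2n^{1/2}h_t\ge n^{1/2}h_t$. By (13) we also have $\pi_t\le Ce^{-ck}n^{1/2}h_t$, which proves (12).

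In the remaining cases $Z>z_0$. Then (13) gives $\pi_t\le Ce^{-ck}e^U$, while (6) and Lemma 6 give $\pi_t\le e^{-cn}$. Hence
$$\pi_t\le Ce^{-ck}g'(U).\tag{15}$$

**Case II: $Z>z_0$ and $\zeta\ge1+r/\gamma$.** Here $m_{t+1}-m_t\ge1$ surely. Thus $e_t\ge cg'(U)$, and (15) proves (12).

In the last two cases $\zeta<1+r/\gamma$, so $|\ell_{t+1}-\ell_t|\le C/n$.

**Case III: $Z>z_0$, $\zeta<1+r/\gamma$ and $\mu-\ell_t\le r/2$.** All closed-minded opinions outside $A$ are at least $\ell_t$. Therefore
$$n(\mu-\ell_t)\ge b(D_t-\ell_t)-a\ell_t\ge a(D_t-2\ell_t).$$
For large $z_0$, this gives $\mu-\ell_{t+1}\ge\gamma z_0/n$.

Put $\chi=\gamma z_0/n+y_{t+1}-\mu$ if $|y_{t+1}-\mu|\le r/4$, and $\chi=-r$ otherwise. Then $\psi_{t+1}\ge\chi$. By (2) and Chebyshev's inequality, for large $n$,
$$\mathbb E\chi\ge(\gamma z_0-C)/n,\qquad \mathbb E\chi^2\le C/n,$$
where $C$ does not depend on $z_0$. Monotonicity of $g$ and Taylor's formula give
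$$e_t\ge g'(U)\big(\lambda\omega_{t+1}\mathbb E\chi-C\,\mathbb E\chi^2\big).$$
For large $z_0$, the right side is at least $g'(U)/n$. Now (15) proves (12).

**Case IV: $Z>z_0$, $\zeta<1+r/\gamma$ and $\mu-\ell_t>r/2$.** Let $G$ be the event $\ell_t+r/4\le y_{t+1}\le\ell_t+r/2$. By Lemma 6,
$$\pi_t\le\mathbb P(y_{t+1}\le\ell_t+r/8)\le e^{-cn}\,\mathbb P(G).$$
On $G$ we have $\psi_{t+1}\ge r/8$, whereas $\psi_{t+1}<0$ requires $y_{t+1}\le\ell_t+r/8$. Consequently
$$e_t\ge cg'(U)\,\mathbb P(G)\ge0.$$

If $U\ge0$, then $g'(U)=1$, and so $\pi_t\le Ce^{-cn}e_t$. If $U<0$, then (14) gives
$$X_+\ge n(\mu-\ell_t)-Z-C\ge nr/4-C.$$
By (13) and (14), it follows that $\pi_t\le Cn^{1/2}e^{-c_0nr/8}h_t$. Since $k\le n$, both alternatives imply (12). $\square$
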